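# Tight Sample Bounds for Online Resource Allocation with an Unknown Arrival-Time Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaillet and Lu (2012) consider online packing linear programs in which an unknown number of customers arrive at i.i.d. times from an unknown distribution. They show that $O(\epsilon^{-2}\log(1/\epsilon))$ past arrival times give a competitive ratio of $1-O(\epsilon)$ when capacities are large. We determine how far this can be improved. With $m$ resources and capacities at least a constant times $\log(2m)/\epsilon^2$, we show that $\Theta(\epsilon^{-2})$ past arrival times are necessary and sufficient. If the ratio is averaged over a random constant-factor thinning of the market, the answer drops to $\Theta(\epsilon^{-1}\log(1/\epsilon))$. As the capacities and the range of the thinning grow, the optimal averaged ratio with $k$ past arrival times converges to a constant $\rho_k$, which we determine for every $k$. For instance, $\rho_1\approx0.458$ and $\rho_k=1-\frac{\ln k}{4k}+O(1/k)$. Finally, for weighted matching with unit capacities, we find the exact worst-case ratio for every $k$.

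## 1 Introduction

A seller who spreads limited resources over a season needs to know how much demand is still to come. In the random permutation model, this information comes from knowing the number of customers. Jaillet and Lu [13, Section 4] showed that a short list of past arrival times can take its place. We ask what such a list is worth.

There are $m$ resources with capacities $b_i>0$, and $B=\min_i b_i$. There is also a finite population $J$ of customers. Customer $j$ has finitely many options $o$, each with a value $\pi_{jo}\in(0,1]$ and demands $a_{ijo}\in[0,1]$. For $S\subseteq J$ and $c\ge0$, let $OPT(S,c)$ be the value of

$$
\begin{array}{lll}
\max & \sum_{j\in S,o}\pi_{jo}z_{jo} &\\
s.t. & \sum_{j\in S,o}a_{ijo}z_{jo}\le c\,b_i, & \forall i\\
& \sum_o z_{jo}\le1, & \forall j\in S\\
& \mathbf z\ge0. &
\end{array}\tag{1}
$$

An online algorithm sees a customer's options on arrival and must then fix that customer's variables, without exceeding the capacities $\mathbf b$. Its revenue is $ALG$. The benchmark is $OPT=OPT(S,1)$, where $S$ is the set of customers who arrive. We work under the following assumptions.

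**Assumption 1.** *Arrival times are independent, with a common continuous distribution function $F$.*

**Assumption 2.** *The algorithm is given $\mathbf b$ and $k\ge1$ further independent draws from $F$. It does not know $F$, $J$, or $|J|$.*

Theorem 3 of [13] obtains the ratio $1-O(\epsilon)$ from $k\ge5\epsilon^{-2}\ln(1/\epsilon)$ and $B\ge3m\epsilon^{-2}\ln(nq/\epsilon)$, for $n$ customers with at most $q$ options each.

We study this worst-case ratio and also a smoothed version, in which the adversary cannot tune the size of the market precisely. At *turnout* $p\in(0,1]$, each member of $J$ arrives independently with probability $p$. The algorithm does not know $p$. Let $R(p)=\mathbb E[ALG]/\mathbb E[OPT]$ at turnout $p$, with $0/0=1$, and put

$$
R_0=R(1),\qquad R_\sigma=\frac1\sigma\int_0^\sigma R(e^{-z})\,dz\quad(\sigma>0).
$$

An algorithm is *$c$-competitive at level $\sigma$* if $R_\sigma\ge c$ for every $J$ and $F$. Level $0$ is the model of [13]. At level $\ln2$, the adversary still chooses all the customers, but the turnout is random between one half and one.

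### 1.1 Our Techniques and Contributions

Throughout, let

$$
\eta=\sqrt{\frac{\ln(2em)}{B}},\qquad \psi(k,\sigma)=\frac{\ln(2+\sigma^2k)}{\sqrt k+\sigma k}.
$$

**Tight sample bounds (Theorems 1 and 2).** One algorithm is $(1-20\eta-O(\psi(k,\sigma)))$-competitive at every level $\sigma\in[0,1]$. No algorithm beats $1-\Omega(\psi(k,\sigma))$, however large the capacities are. Hence, when $\eta\le\epsilon/40$, the ratio $1-\epsilon$ takes $\Theta(\epsilon^{-2})$ samples in the worst case. At any fixed level $\sigma\in(0,1]$ it takes only $\Theta(\epsilon^{-1}\log(1/\epsilon))$.

**The exact smoothed ratio (Theorem 3).** For each $k$, the optimal ratio converges as $\eta\to0$ and $\sigma\to\infty$ to a constant $\rho_k$, given by an explicit recursion. We have

$$
\rho_1=\min_{0<\beta<1}\frac{\beta^\beta}{1+\beta}\approx0.458,\qquad \rho_2\approx0.617,\qquad \rho_k=1-\frac{\ln k}{4k}+O(1/k).
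$$

No algorithm beats $\rho_k$ at any level, including level $0$. The exact large-capacity ratio at level $0$ remains open.

**The exact worst-case ratio for unit capacities (Theorem 4).** For edge-weighted bipartite matching, and for the secretary problem, the optimal ratio at level $0$ is

$$
\kappa_k=\max_{1\le l\le k}\ \frac{l}{k+1}\sum_{i=l+1}^{k+1}\frac1i .
$$

This sequence begins $1/4,\ 5/18,\ 7/24$ and tends to $1/e$.

Our algorithms make integral decisions, while the lower bounds allow fractional and randomized ones. The hard populations in Theorems 2 and 3 are i.i.d. from a distribution that may be revealed to the algorithm. So past prices and demands, whose use is suggested at the end of [13, Section 4], cannot improve these bounds.

Our main algorithm does not estimate quantiles of $F$. It builds a clock on which arrivals are exactly uniform over a horizon of unknown length. It then spends capacity at a rate that depends on how many samples have been passed. We show that it earns nearly what the offline optimum would earn if all capacities were multiplied by one random factor $Y$. The law of $Y$ is explicit and does not depend on the instance.

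The worst-case loss is governed by the mean absolute deviation of $Y$, and the smoothed loss by its variance. Over a long range of turnouts, Jensen's inequality shows that the worst value functions are powers. For those, we solve the pacing problem exactly.

### 1.2 Literature Review

With a known number of customers, Kleinberg [16] showed that the optimal loss for one resource and unit demands is $\Theta(B^{-1/2})$. Agrawal et al. [1] showed that capacity of order $\epsilon^{-2}\log m$ is necessary in general, and Kesselheim et al. [15] matched this. We use the allocation step of [15] and its backward analysis, adapted to a varying spending rate. The algorithm in Section 5 is that of Kesselheim et al. [14], started at a sampled time.

Without any clock, an unknown number of customers rules out constant ratios. See Hill and Krengel [12] for best choice, and Balseiro et al. [2] for resource allocation. Time-varying spending targets, and power functions as hard instances, both appear in [2]. With known $F$, Bruss [5] recovered the ratio $1/e$ for best choice. Bruss and Samuels [6] related minimax rules to a noninformative prior on the number of candidates, an idea we also use.

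Ghuge et al. [10] and Faw et al. [9] learn from samples of the requests themselves. Their samples grow with the input, whereas our $k$ does not. Benomar et al. [3] study scheduling with random progress signals, which resemble our marks. Logarithmic regret under smooth value distributions is familiar when the horizon is known, as in Bray [4]. Our use of Ramsey's theorem follows Moran et al. [17] and Correa et al. [8]. We know of no earlier lower bound on $k$ in the model of [13].

**Organization:** Section 2 presents the algorithm, and Section 3 proves the matching lower bound. Section 4 determines $\rho_k$. Section 5 treats unit capacities. Three calculations are in the appendices.

## 2 Pacing From the Past

A *mark* occurs when real time passes one of the $k$ samples. An *event* is a mark or a customer's arrival. The algorithm keeps a virtual clock that starts at $0$ and advances by an independent $\mathrm{Exp}(1)$ amount at each event. Let $\tau_1<\dots<\tau_k$ be the virtual times of the marks. *Phase $l$* is the period in which exactly $l$ marks have occurred.

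Given parameters $\theta_1,\dots,\theta_k>0$, define the *reserve* $A$ by $A(t)=1$ for $t\le\tau_1$ and

$$
A(t)=A(\tau_l)\,(\tau_l/t)^{\theta_l}\quad\text{in phase }l\ge1 .
$$

The *spending rate* is $x(t)=-A'(t)$. Thus $t\,x(t)=\theta_lA(t)$ in phase $l\ge1$.

---
**Algorithm 1** Sampled Pacing Algorithm (SPA)

1. Serve nobody in phase $0$.
2. When customer $j$ arrives at virtual time $t$ in phase $l\ge1$, let $S$ be the set of customers seen so far, including $j$. Let $\mathbf z$ be the optimal solution of (1) with $c=\theta_lA(t)$ that has least Euclidean norm.
3. Choose $o$ as the *tentative* option with probability $z_{jo}$. Grant it if it fits in the remaining capacities.
---

The least-norm rule makes $\mathbf z$ independent of the order in which $S$ arrived.

Suppose $n$ customers arrive. Advance the clock once more after the last event, and divide all virtual times by this final reading. The results are the order statistics of $n+k$ uniform variables, and the events occur in an independent, uniformly random order. SPA uses only ratios of virtual times. So in analyzing it we may assume that *the marks and arrival times are i.i.d. uniform on $[0,1]$*.

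We first bound the chance that a tentative option does not fit. Let $h(a)=\min\{1,2me^{-Ba^2/4}\}$.

**Lemma 1.** *Condition on the marks and on the set $S$ of customers arriving before time $u$. Let $L_i$ be their total tentative demand for resource $i$. Then $\Pr(\exists i: L_i>b_i-1)\le h(A(u))$.*

*Proof.* Fix $i$ and $\lambda>0$, and let $G(t)=\exp\big((e^\lambda-1)b_i(1-A(t))\big)$. We show that $\mathbb E[e^{\lambda L_i}]\le G(u)$ for all $u$, by induction on $s=|S|$. The case $s=0$ is clear.

Each $j\in S$ is the last to arrive, at time $t$, with density $t^{s-1}/u^s$. Given this, the other times are i.i.d. uniform on $[0,t]$, and the tentative demand of $j$ is independent of the other tentative demands. By (1), these conditional mean demands sum over $j$ to at most $t\,x(t)b_i$. Since $e^{\lambda a}\le1+(e^\lambda-1)a$ on $[0,1]$,

$$
\mathbb E[e^{\lambda L_i}]\le u^{-s}\int_0^ut^{s-1}\big(s+(e^\lambda-1)t\,x(t)b_i\big)G(t)\,dt=u^{-s}\int_0^u(t^sG(t))'\,dt=G(u).
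$$

Take $\lambda=A(u)/2$, so that $e^\lambda-1\le\lambda+\lambda^2$. Markov's inequality gives $\Pr(L_i>b_i-1)\le e^{1/2}e^{-b_iA(u)^2/4}$. A union bound finishes the proof. □

The next lemma is a standard sampling estimate, proved in Appendix A. Let $V(y)=OPT(J,y)$. This function is nonnegative, continuous, nondecreasing and concave. We may assume $J\ne\emptyset$, so that $V(y)>0$ for $y>0$.

**Lemma 2.** *If $S$ contains each customer independently with probability $r>0$, then $\mathbb E[OPT(S,c)]\ge(1-2\eta/\sqrt c)\,rV(c/r)$ for all $c>0$.*

Let $U$ be uniform on $[0,1]$ and independent of the marks, and put $Y=x(U)$. Define $g_p(y)=V(y/p)/V(1/p)$ for $y>0$, and $g_p(0)=0$. Then $\min\{1,y\}\le g_p(y)\le\max\{1,y\}$.

**Lemma 3.** *For all parameters $\theta$ and turnouts $p$, SPA satisfies $R(p)\ge\mathbb E[g_p(Y)]-\Delta$, where*

$$
\Delta=\mathbb E\Big[(1+Y)\Big(\min\{1,2\eta/\sqrt{UY}\}+h(A(U))\Big);\,Y>0\Big].
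$$

*Proof.* The expected offline solution, divided by $p$, is feasible for the program defining $V(1/p)$. Hence $\mathbb E[OPT]\le pV(1/p)$.

Fix the marks and a time $u>\tau_1$. Each customer arrives at $u$ with density $p$. The set $S_u$ of arrivals up to $u$ contains each customer independently with probability $pu$. Let $\mathbf z$ be the solution of Step 2 for $S_u$. Then tentative revenue accrues at the expected rate

$$
\sum_jp\,\mathbb E\Big[\sum_o\pi_{jo}z_{jo}\ \Big|\ j\in S_u\Big]=\frac1u\,\mathbb E[OPT(S_u,u\,x(u))]\ge pV\Big(\frac{x(u)}p\Big)\Big(1-\frac{2\eta}{\sqrt{u\,x(u)}}\Big)^+ ,
$$

by Lemma 2. Given the set of earlier customers, the current tentative option is independent of the earlier ones. By Lemma 1, it is granted with probability at least $1-h(A(u))$. Integrate over $u$, average over the marks, divide by $pV(1/p)$, and use $g_p(Y)\le1+Y$. □

We now find the law of $Y$.

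**Lemma 4.** *The phase $l$ of $U$ is uniform on $\{0,\dots,k\}$. Given $l\ge1$, we have $Y=\theta_lA(U)/U$, where $A(U)$ and $U$ are independent. Whenever the denominators below are positive,*

$$
\mathbb E[A(U)^z\mid l]=\prod_{i=1}^l\frac{i}{i+z\theta_i},\qquad \mathbb E[U^{-z}\mid l]=\prod_{i=l+1}^{k+1}\frac i{i-z}.
$$

*Proof.* Sort $U$ and the marks as $Z_1<\dots<Z_{k+1}$, and put $Z_{k+2}=1$. The rank of $U$ is uniform and independent of the $Z_i$. The ratios $Q_i=Z_i/Z_{i+1}$ are independent $\mathrm{Beta}(i,1)$ variables, so $\mathbb E[Q_i^z]=i/(i+z)$. In phase $l$ we have $A(U)=\prod_{i\le l}Q_i^{\theta_i}$ and $U=\prod_{i>l}Q_i$. □

Write $\bar l=k+1-l$. We call $\theta_l=l/\bar l$ the *balanced* parameters. Appendix A derives the following from Lemma 4.

**Lemma 5.** *With balanced parameters, $\mathbb E[Y\mid l]=1$ for $l\ge1$, and $\mathrm{Var}(Y\mid l)\le v_l:=k/((l-1)\bar l)$ for $l\ge2$. Moreover, $\Delta\le20\eta$.*

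**Theorem 1.** *With balanced parameters, SPA is $(1-20\eta-3/\sqrt k)$-competitive at level $0$. At every level $\sigma\in[0,1]$, it is $(1-20\eta-C\psi(k,\sigma))$-competitive, where $C$ is an absolute constant.*

*Proof.* By Lemmas 3 and 5, it suffices to bound $\mathbb E[1-g_p(Y)]$. Phases $0$ and $1$ contribute at most $2/(k+1)\le1/\sqrt k$. For $l\ge2$,

$$
\mathbb E[1-g_p(Y)\mid l]\le\mathbb E[(1-Y)^+\mid l]\le\sqrt{v_l}/2 .
$$

Also $\sum_{l\ge2}\sqrt{v_l}=\sqrt k\sum_{i=1}^{k-1}(i(k-i))^{-1/2}\le\pi\sqrt k$. The total is therefore at most $3/\sqrt k$ for every $p$. This proves the first claim, and the second when $\sigma^2k\le1$.

Now let $\sigma^2k>1$. Using right derivatives, define

$$
d_p(y)=1+g_p'(1)(y-1)-g_p(y).
$$

Since $\mathbb E[Y\mid l]=1$, we have $\mathbb E[1-g_p(Y)\mid l]=\mathbb E[d_p(Y)\mid l]$. The bounds on $g_p$ give $d_p(y)\le|y-1|$. Concavity gives $0\le d_p(y)\le(y-1)(g_p'(1)-g_p'(y))$.

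Substitute $\lambda=1/p$, enlarge the range of integration from $[1,e^\sigma]$ to $[0,e]$, and write $V_0=V-V(0)$. This gives

$$
\begin{aligned}
\frac1\sigma\int_0^\sigma d_{e^{-z}}(y)\,dz&\le\frac1{\sigma V(1)}\int_0^e(y-1)\big(V'(\lambda)-V'(\lambda y)\big)\,d\lambda\\
&=\frac{y-1}{\sigma V(1)}\Big(V_0(e)-\frac{V_0(ey)}y\Big)\le\frac{e(y-1)^2}{\sigma y}.
\end{aligned}
$$

The last step uses the monotonicity of $V_0$ and $V_0(e)\le eV(1)$. So the average of $d_p(y)$ is at most $6(y-1)^2/\sigma$ for $y\ge1/2$. The same holds for $y<1/2$, where $|y-1|\le2(y-1)^2$.

The average of $\mathbb E[1-g_p(Y)]$ is thus at most

$$
\frac1{k+1}\Big(2+\sum_{l=2}^k\min\{\sqrt{v_l},\,6v_l/\sigma\}\Big).
$$

We have $v_l\le2/i$ for $i=\min\{l-1,\bar l\}$, and each $i$ occurs at most twice. Use the first term of the minimum for $i\le\sigma^{-2}$ and the second otherwise. The sum is then $O(\sigma^{-1}\ln(2+\sigma^2k))$, as required. □

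## 3 A Matching Lower Bound

An algorithm could use the numerical values of the samples, which SPA ignores. We first show that every algorithm is nevertheless limited by a one-dimensional problem.

A *pacing rule* is a measurable rate $x(t)\ge0$ that depends only on $t$ and the marks before $t$. It must satisfy $\int_0^\infty x\le1$ wherever the $k$ marks lie. Under horizon $T$, the marks are i.i.d. uniform on $[0,T]$. The *score* of the rule for a function $f$ is

$$
\frac{\int_0^Tf(x(t))\,dt}{Tf(1/T)}.
$$

**Lemma 6.** *Fix $\sigma\ge0$ and $B>0$. Let $T=e^{\zeta-\xi}$, where $\zeta$ is a bounded random variable and $\xi$ is independent and uniform on $[0,\sigma]$. Suppose that $1/T\in[D_0,D]$, with $D_0>0$. Let $f$ be continuous, concave and nondecreasing on $[0,\infty)$, and strictly increasing on $[0,D]$, with $f(0)=0$. If an algorithm is $c$-competitive at level $\sigma$ for one resource of capacity $B$ and one option per customer, then $c$ is at most the supremum of the expected scores of pacing rules.*

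*Proof.* Replace $f(x)$ by $\min\{f(x),xf(D_0)/D_0\}$. This leaves $f(1/T)$ unchanged and can only lower scores. After scaling, we have $f'\le1$.

*The population.* Take an integer $N\ge B$. Given $\zeta$, create a $\mathrm{Poisson}(NDe^\zeta)$ number of customers. Each has demand $B/N$ and an independent value $f'(DW)$, with $W$ uniform on $(0,1)$. At turnout $e^{-\xi}$, the number of arrivals is $\mathrm{Poisson}(NDT)$.

The offline optimum takes the $N$ largest values. By the law of large numbers, $OPT/N\to Tf(1/T)$ in probability as $N\to\infty$. Since $OPT/N\le1$, this also holds in $L^1$. Put $Q=NTf(1/T)$. Because $0\le R(p)\le1$, for every $F$ we get

$$
c\le\mathbb E[R_\sigma]\le\mathbb E[ALG/Q]+\mathbb E|1-OPT/Q|. \tag{2}
$$

The last term tends to $0$ and does not depend on $F$.

*The distribution $F$.* Fix $N$. Let $\omega$ be a word that records an ordering of the $k$ marks and the first $s$ arrivals. Given a set $H$ of $s+k$ positive integers, place these events independently and uniformly in the intervals $[a,a+1)$, $a\in H$, in the order $\omega$. Let $X_\omega(H)\in[0,1]$ be the expected fraction of the $s$-th customer that the algorithm accepts. The expectation also covers the values, the algorithm's coins, and the order in which the samples are listed.

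The infinite Ramsey theorem says that every finite coloring of the subsets of a fixed finite size of an infinite set has an infinite monochromatic set. Apply it in turn to each $X_\omega$, rounded to each precision $1,1/2,1/3,\dots$, and take a diagonal sequence. We obtain integers $a_1<a_2<\cdots$ and constants $X_\omega$ such that, for subsets $H$ of this sequence,

$$
X_\omega(H)\to X_\omega\quad\text{as }\min H\to\infty .
$$

For a finite ordering of marks and arrivals, let $\omega_s$ be the word obtained by deleting all arrivals after the $s$-th. It is determined by the events up to the $s$-th arrival. Feasibility passes to the limit, so $\sum_sX_{\omega_s}\le N$.

Let $F_\nu$ be uniform on $\bigcup_{\nu\le i<2\nu}[a_i,a_i+1)$. As $\nu\to\infty$, all events fall in distinct intervals with probability tending to one. Values are independent of times. So accepting an expected fraction $X$ of a customer earns at most $\int_0^Xf'(Dw)\,dw=f(DX)/D$ in expectation. By dominated convergence,

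$$
\limsup_{\nu\to\infty}\mathbb E[ALG/Q]\le\mathbb E\Big[\frac1{DQ}\sum_sf(DX_{\omega_s})\Big], \tag{3}
$$

where marks and arrivals are interleaved uniformly at random.

*The pacing rule.* Generate this interleaving from $k$ uniform marks and a Poisson process of rate $ND$ on $[0,T]$. Let $\omega(t)$ be the word of an arrival inserted at time $t$, and put

$$
x(t)=D\,\mathbb E[X_{\omega(t)}\mid\text{marks}].
$$

This depends only on $t$ and the marks before $t$. By the Mecke formula, the expected sum of a function over the Poisson arrivals equals $ND$ times the integral of its expected value at an inserted arrival. Applied to $\sum_sX_{\omega_s}\le N$ on any bounded interval, this gives $\int_0^\infty x\le1$. Applied to (3), together with Jensen's inequality, it bounds the right side of (3) by the expected score of $x$. Now let $N\to\infty$ in (2). □

We combine this with a Bayesian form of the Cramér–Rao bound.

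**Van Trees Inequality [11]:** Let $Z$ have an absolutely continuous density on a compact interval, vanishing at its endpoints, with Fisher information $I_0$. Suppose an observation comes from a regular model, such as a smoothly parametrized binomial, with Fisher information $I(Z)$. Then every possibly randomized estimator satisfies $\mathbb E[(\hat Z-Z)^2]\ge1/(\mathbb E[I(Z)]+I_0)$.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $k\ge1$, $B>0$ and $\sigma\in[0,1]$, no algorithm is better than $(1-c_0\psi(k,\sigma))$-competitive at level $\sigma$. This holds even with one resource and one option per customer.*

*Proof.* Let $\delta=\max\{\sigma,k^{-1/2}\}$. Give $\zeta$ the density $\delta^{-1}\cos^2(\pi z/(2\delta))$ on $[-\delta,\delta]$, whose Fisher information is $\pi^2/\delta^2$. Then $Z=-\ln T$ lies in $[-\delta,2\delta]$. Its density has $I_0\le\pi^2/\delta^2$, since convolution does not increase Fisher information.

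Let $[D_0,D]=[e^{-\delta},e^{2\delta}]$, which has length at most $3e^2\delta$. Let $f(0)=0$. Let $f'$ equal $1$ up to $D_0$, decrease linearly to $0$ at $D$, and stay $0$ afterwards.

Fix a pacing rule, and let $\bar x(t)$ be the point of $[D_0,D]$ nearest to $x(t)$. Put $y=1/T$. Since $\int_0^T(x-y)\,dt\le0$ and $f'(y)\ge0$,

$$
Tf(y)-\int_0^Tf(x)\,dt\ge\int_0^T\big(f(y)+f'(y)(x-y)-f(x)\big)\,dt\ge\int_0^T\frac{(\bar x-y)^2}{2(D-D_0)}\,dt .
$$

We also have $Tf(y)\le1$ and $|\bar x-y|\ge e^{-1}|\ln\bar x-Z|$.

Consider $t\le t_0=1/(2e^2)$, so that $t\le T/2$. The number of marks before $t$ is $\mathrm{Binomial}(k,te^Z)$, and their positions carry no further information about $Z$. The Fisher information is $kte^Z/(1-te^Z)\le2e^2kt$. Apply the van Trees inequality to the estimator $\ln\bar x(t)$. The expected score falls short of $1$ by at least

$$
\frac1{6e^4\delta}\int_0^{t_0}\frac{dt}{2e^2kt+\pi^2/\delta^2}=\frac{\ln(1+k\delta^2/\pi^2)}{12e^6\,\delta k}=\Omega(\psi(k,\sigma)).
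$$

Lemma 6 completes the proof. □

## 4 The Exact Smoothed Ratio

Let $\alpha\in[0,1)$ and $\beta=1-\alpha$. Define parameters $\theta(\alpha)$ by

$$
\theta_k=k/\beta,\qquad(l-\beta\theta_l)\,\theta_l^{-\beta}=(l+\beta)\,\theta_{l+1}^{-\beta}\quad(1\le l<k). \tag{4}
$$

On $(0,l/\beta]$, the left side has negative derivative in $\theta_l$ and falls from $\infty$ to $0$. So the solution is unique and smooth in $\alpha$. At $\alpha=0$ it gives the balanced parameters. Define

$$
\rho_k(\alpha)=\theta_1(\alpha)^{-\beta}\prod_{l=1}^k\frac l{l+\beta},\qquad\rho_k=\inf_{0<\alpha<1}\rho_k(\alpha). \tag{5}
$$

For arbitrary parameters $\theta$ and $\alpha\in[0,1]$, Lemma 4 gives

$$
M_\theta(\alpha):=\mathbb E[Y^\alpha;Y>0]=\sum_{l=1}^k\frac{c_l\,\theta_l^\alpha}{\prod_{i\le l}(i+\alpha\theta_i)},\qquad c_l=\frac{k!}{\prod_{i=l}^k(i+\beta)} .
$$

For $\alpha\in(0,1)$, this sum can be maximized one parameter at a time, starting from $\theta_k$. Its maximum is $\gamma_1$, where

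$$
\gamma_{k+1}=0,\qquad\gamma_l=\max_{\vartheta\ge0}\frac{c_l\vartheta^\alpha+\gamma_{l+1}}{l+\alpha\vartheta}. \tag{6}
$$

**Lemma 7.** *For $\alpha\in(0,1)$, we have $\gamma_1=M_{\theta(\alpha)}(\alpha)=\rho_k(\alpha)$. The infimum in (5) is attained at some $\alpha^*$. With $\theta^*=\theta(\alpha^*)$, we have $M_{\theta^*}(\alpha)\ge\rho_k$ for all $\alpha\in[0,1]$.*

*Proof.* The quotient in (6) has infinite slope at $0$ and tends to $0$ at infinity. So it has an interior maximizer $\theta_l$. The first-order condition and (6) give

$$
\gamma_l=c_l\theta_l^{-\beta},\qquad\gamma_{l+1}=(l-\beta\theta_l)\gamma_l. \tag{7}
$$

Since $c_{l+1}=(l+\beta)c_l$, these equations yield (4) and $\gamma_1=\rho_k(\alpha)$.

The identity $\rho_k(\alpha)=M_{\theta(\alpha)}(\alpha)$ extends to $\alpha=0$ by continuity. The gradient of $M$ in $\theta$ vanishes at $\theta(\alpha)$. At $\alpha=0$ this holds because $M_\theta(0)=k/(k+1)$ for all $\theta$. Hence $\rho_k'(\alpha)$ equals $M_\theta'(\alpha)$ evaluated at $\theta=\theta(\alpha)$.

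In particular, $\rho_k'(0)=\mathbb E[\ln Y;Y>0]$ under the balanced parameters. This is negative by Jensen's inequality and Lemma 5. Comparing with the same parameters, $\liminf_{\alpha\to1}\rho_k(\alpha)\ge\mathbb E[Y]=k/(k+1)=\rho_k(0)$. So the infimum is attained at an interior point $\alpha^*$, where $M_{\theta^*}'(\alpha^*)=0$. Since $M_{\theta^*}$ is convex, its minimum over $[0,1]$ is $\rho_k$. □

The next lemma shows that, on average over the turnout, no instance is worse than a power function.

**Lemma 8.** *With parameters $\theta^*$, SPA is $(\rho_k-C_k/\sigma-e_k(\eta))$-competitive at every level $\sigma>0$. Here the constant $C_k$ and the function $e_k$ depend only on $k$, and $e_k(\eta)\to0$ as $\eta\to0$.*

*Proof.* The function $\phi(z)=\ln V(e^z)$ is nondecreasing and $1$-Lipschitz. Put $\bar\alpha=(\phi(\sigma)-\phi(0))/\sigma\in[0,1]$. Both $\phi(\sigma+z)-\phi(\sigma)$ and $\phi(z)-\phi(0)$ lie between $0$ and $z$. Therefore $|\phi(\sigma+z)-\phi(z)-\sigma\bar\alpha|\le|z|$. For $y=e^w$, it follows that

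$$
\frac1\sigma\int_0^\sigma\big(\phi(z+w)-\phi(z)\big)\,dz=\frac1\sigma\int_0^w\big(\phi(\sigma+z)-\phi(z)\big)\,dz\ge\bar\alpha w-\frac{w^2}{2\sigma}.
$$

The left side is the average of $\ln g_{e^{-z}}(y)$. By Jensen's inequality,

$$
\frac1\sigma\int_0^\sigma g_{e^{-z}}(y)\,dz\ge y^{\bar\alpha}e^{-w^2/(2\sigma)}\ge y^{\bar\alpha}-\frac{(1+y)\ln^2y}{2\sigma}.
$$

Lemmas 3 and 7 now give $R_\sigma\ge\rho_k-C_k/\sigma-\Delta$, with $C_k=\frac12\mathbb E[(1+Y)\ln^2Y;Y>0]$. This constant is finite because, by Lemma 4, $\mathbb E[Y^z;Y>0]$ is finite for $z$ in a neighborhood of $[0,1]$.

Finally, $h(a)\le\min\{1,e^{1-a^2/(4\eta^2)}\}$. Substituting this in $\Delta$ gives a bound $e_k(\eta)$, which tends to $0$ by dominated convergence. □

**Lemma 9.** *For all $\sigma\ge0$ and $B>0$, no algorithm is better than $\rho_k$-competitive at level $\sigma$.*

*Proof.* Apply Lemma 6 with $f(x)=x^\alpha$, $\alpha=\alpha^*$, and $\zeta$ uniform on $[\sigma,\Lambda]$. Then $\ln T$ lies in $[0,\Lambda]$ and has density at most $1/(\Lambda-\sigma)$. The score is $T^{-\beta}\int_0^Tx^\alpha\,dt$, which is at most $1$ by Hölder's inequality. Since $\Lambda$ is arbitrarily large, it suffices to show that every pacing rule satisfies

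$$
\int_1^{e^\Lambda}\mathbb E\Big[T^{-\beta}\int_0^Tx^\alpha\,dt\ \Big|\ T\Big]\frac{dT}T\le k+\frac{(1+\Lambda)^\beta}\beta+\gamma_1\Lambda. \tag{8}
$$

We split the left side into three parts.

First, the event $\tau_1\le1$ has probability at most $k/T$. It contributes at most $k$.

Second, before the first mark the rule follows a fixed rate $x_0$ with $\int x_0\le1$. By Hölder's inequality, this period contributes at most

$$
\frac1\beta\int_0^{e^\Lambda}x_0(t)^\alpha\max\{1,t\}^{-\beta}\,dt\le\frac{(1+\Lambda)^\beta}\beta .
$$

Third, consider times after a first mark $\tau_1\in[1,e^\Lambda]$, and drop the upper limit on $T$. The total weight of being at time $t$ with exactly the marks $\tau_1<\dots<\tau_l$ behind us is

$$
\int_t^\infty\frac{k!}{(k-l)!}\,T^{-l}(1-t/T)^{k-l}\,T^{-\beta}\,\frac{dT}T=c_l\,t^{-l-\beta}.
$$

So this part is at most $\int_1^{e^\Lambda}G_1(\tau_1)\,d\tau_1$, where $G_{k+1}=0$ and

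$$
G_l(\tau_1,\dots,\tau_l)=\int_{\tau_l}^\infty\Big(c_l\,x(t)^\alpha t^{-l-\beta}+G_{l+1}(\tau_1,\dots,\tau_l,t)\Big)\,dt .
$$

Here $x$ is the rule's rate given these $l$ marks.

Let $A(t)=1-\int_0^tx$. We claim that $G_l\le\gamma_lA(\tau_l)^\alpha\tau_l^{-l}$, by backward induction on $l$. While $A>0$, put $\vartheta=t\,x/A$. By the induction hypothesis and (6), the integrand is at most

$$
A^\alpha t^{-l-1}(c_l\vartheta^\alpha+\gamma_{l+1})\le\gamma_lA^\alpha t^{-l-1}(l+\alpha\vartheta)=-\frac d{dt}\big(\gamma_lA^\alpha t^{-l}\big).
$$

Once $A=0$, the integrand vanishes almost everywhere. Integrating proves the claim. Thus $G_1(\tau_1)\le\gamma_1/\tau_1$, and (8) follows. □

The asymptotics of $\rho_k$ are derived in Appendix B.

**Lemma 10.** $\rho_k=1-\frac{\ln k}{4k}+O(1/k)$.

Lemmas 8, 9 and 10 together give the main result of this section.

**Theorem 3.** *Fix $k\ge1$. No algorithm has a ratio above $\rho_k$, at any level or capacity. With parameters $\theta^*$, SPA has ratio $\rho_k-o(1)$ as $\eta\to0$ and $\sigma\to\infty$. As $k\to\infty$, we have $\rho_k=1-\frac{\ln k}{4k}+O(1/k)$.*

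## 5 Unit Capacities

In edge-weighted bipartite matching, every $b_i$ equals $1$, and every option demands one unit of one resource. The case $m=1$ is the secretary problem. Throughout this section the level is $0$.

**Lemma 11.** *There is a $\kappa_k$-competitive algorithm for edge-weighted bipartite matching.*

*Proof.* Serve nobody until the $l$-th mark, and then run Steps 2 and 3 of SPA with $c=1$. As before, all times may be taken uniform on $[0,1]$. Condition on $\tau=\tau_l$ and on the set of $s$ customers arriving before a time $u\ge\tau$.

We claim that a given resource has received no tentative request by time $u$ with probability at least $\tau/u$. This is clear for $s=0$. For $s\ge1$, condition on the last arrival, as in Lemma 1. By induction, the probability is at least

$$
(\tau/u)^s+u^{-s}\int_\tau^ut^{s-1}(s-1)\frac\tau t\,dt=\frac\tau u .
$$

As in Lemma 3, tentative revenue accrues at rate $\mathbb E[OPT(S_u,1)]/u\ge OPT$. So the ratio is at least $\mathbb E[\tau\ln(1/\tau)]$. Differentiating $\mathbb E[\tau^z]=\prod_{i=l}^k\frac i{i+z}$ at $z=1$ shows that this equals $\frac l{k+1}\sum_{i=l+1}^{k+1}\frac1i$. Choose the best $l$. □

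**Lemma 12.** *No algorithm is better than $\kappa_k$-competitive, even for the secretary problem.*

*Proof.* Let an algorithm be $c$-competitive. Repeat the Ramsey argument of Lemma 6 with sets of $2s+k$ integers. The smallest $s+k$ place the events. Each of the other $s$ integers $a$ supplies a value $2^{-a}$, and these values are assigned in a prescribed relative order. The limiting acceptance fractions then depend only on the word and on the relative order of the values.

Thin the sequence so that $a_{i+1}-a_i\to\infty$. Use $F_\nu$ and the $n$ values $2^{-a_i}$, $2\nu\le i<2\nu+n$. As $\nu\to\infty$, only the best customer contributes to the ratio.

Represent histories as a tree whose nodes are the sequences of marks and arrivals seen so far. Suppose node $\omega$ ends with the $s$-th arrival. Let $y_\omega$ be the limiting expected fraction accepted there, given that this customer is the best so far. That event has probability $1/s$ and is independent of the earlier relative order. So, as in Buchbinder et al. [7], feasibility along each path gives

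$$
y_{\omega_s}\le1-\sum_{s'<s}\frac{y_{\omega_{s'}}}{s'} . \tag{9}
$$

Competitiveness gives $c\le\frac1n\sum_\omega P_n(\omega)y_\omega$ for every $n$. Here $P_n(\omega)$ is the probability of reaching $\omega$. If $\omega$ has $s$ arrivals and $l$ marks, it equals $\binom{n+k-s-l}{k-l}/\binom{n+k}k$ for $n\ge s$, and $0$ otherwise.

Multiply these inequalities by $1/(n+k+1)$ and sum over $n\le N$. Only nodes with $s\le N$ appear. The coefficient of $y_\omega$ is at most

$$
\begin{aligned}
\sum_{n\ge s}\frac{P_n(\omega)}{n(n+k+1)}&=\frac{k!}{(k-l)!\,(s+l)!}\int_0^1\sum_{n\ge s}\frac{(n-1)!}{(n-s)!}\,z^{n-s+k-l}(1-z)^{s+l}\,dz\\
&=\frac{l!\,(s-1)!}{(k+1)(s+l)!},
\end{aligned}\tag{10}
$$

where we used $\sum_{n\ge s}\frac{(n-1)!}{(n-s)!}z^{n-s}=(s-1)!\,(1-z)^{-s}$.

Define $w_{k+1}=0$ and $w_l=\max\{w_{l+1},\frac l{l+1}(1+w_{l+1})\}$. The *residual* $A$ of a node is $1-\sum y_{\omega_{s'}}/s'$, summed over its arrivals. We claim that below a node with $s$ arrivals and $l\ge1$ marks, the $y_\omega$ weighted by (10) sum to at most

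$$
w_lA\,\frac{(l-1)!\,s!}{(k+1)(s+l)!}.
$$

We use induction from the leaves. The next event is either a mark or an arrival, and by (9) the arrival has some $y\in[0,A]$. In units of $\frac{(l-1)!\,s!}{(k+1)(s+l+1)!}$, the required inequality is

$$
l\,w_{l+1}A+l\,y+w_l\big((s+1)A-y\big)\le w_l(s+l+1)A .
$$

It is linear in $y$, and it holds at $y=0$ and $y=A$ by the definition of $w_l$. This proves the claim.

The nodes with no mark contribute at most $1/(k+1)$, by (9) and (10). Applying the claim at each possible first mark gives

$$
c\sum_{n=1}^N\frac1{n+k+1}\le\frac1{k+1}+\frac{w_1}{k+1}\sum_{s=0}^N\frac1{s+1}.
$$

Letting $N\to\infty$, we get $c\le w_1/(k+1)$.

The second term in the definition of $w_l$ attains the maximum exactly when $w_{l+1}\le l$. Since $w_l$ is nonincreasing, this happens on a nonempty range $l^*\le l\le k$. On that range, $w_l/l=1/(l+1)+w_{l+1}/(l+1)$. Hence $w_1=w_{l^*}=l^*\sum_{i=l^*+1}^{k+1}1/i\le(k+1)\kappa_k$. □

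**Theorem 4.** *For every $k\ge1$, the optimal worst-case competitive ratio is exactly $\kappa_k$, both for the secretary problem and for edge-weighted bipartite matching with unit capacities.*

## A Omitted Proofs in Section 2

*Proof of Lemma 2.* Put $\mu=cB$ and $\lambda=\eta/\sqrt c$. We may assume $\lambda\le1$. Let $\mathbf z$ attain $V(c/r)$, and define

$$
W_i=\frac1{c\,b_i}\sum_{j\in S,o}a_{ijo}z_{jo},\qquad W=\max_iW_i .
$$

The restriction of $\mathbf z$ to $S$, divided by $\max\{1,W\}$, is feasible for (1). We have $1/\max\{1,W\}\ge1-(W-1)^+$. Also, forcing one customer into $S$ raises $W$ by at most $1/\mu$. Therefore

$$
\mathbb E[OPT(S,c)]\ge rV(c/r)\big(1-\mathbb E[(W-1)^+]-1/\mu\big).
$$

Each $\mu W_i$ is a sum of independent $[0,1]$ variables with total mean at most $\mu$. Hence $\mathbb E[e^{\lambda\mu(W_i-1)}]\le e^{\mu\lambda^2}$, and so $\mathbb E[e^{\lambda\mu(W-1)^+}]\le2me^{\mu\lambda^2}$. By Jensen's inequality,

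$$
\mathbb E[(W-1)^+]+\frac1\mu\le\frac{\ln(2em)}{\lambda\mu}+\lambda=2\lambda. \qquad\square
$$

The remaining proofs use the following bounds for $i\ge1$. They follow by cross-multiplying, and their outer terms telescope in products.

$$
\frac{i+1/2}{i-1/2}\le\Big(\frac i{i-1/2}\Big)^2\le\frac{i+1/4}{i-3/4}. \tag{11}
$$

*Proof of Lemma 5.* Write $A=A(U)$. With balanced parameters, Lemma 4 gives

$$
\mathbb E[A^z\mid l]=\prod_{i=\bar l}^k\frac i{i+z}. \tag{12}
$$

Thus $\mathbb E[A\mid l]=\bar l/(k+1)$. Since $\mathbb E[1/U\mid l]=(k+1)/l$, we get $\mathbb E[Y\mid l]=1$. For $l\ge2$,

$$
\mathbb E[Y^2\mid l]=\frac k{k+2}\cdot\frac{l(\bar l+1)}{(l-1)\bar l}=\frac k{k+2}\Big(1+\frac{k+1}{(l-1)\bar l}\Big)\le1+v_l .
$$

We turn to $\Delta$. By (11) and (12), $\mathbb E[(\theta_lA)^{-1/2}\mid l]\le2\sqrt{(k+1)/l}$. By independence and Jensen's inequality, $\mathbb E[(\theta_lA)^{1/2}/U\mid l]\le\sqrt{(k+1)/l}$. Since $UY=\theta_lA$, averaging over $l$ gives $\mathbb E[(1+Y)/\sqrt{UY};Y>0]\le6$. So the first part of $\Delta$ is at most $12\eta$.

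By (12), in phase $l$ the variable $A$ is distributed as the $\bar l$-th smallest of $k$ uniform variables. Summing over $l$ gives $\mathbb E[h(A);Y>0]\le\int_0^1h$. Since $x=-A'$, we also have $\mathbb E[Yh(A)]\le\int_0^1h$. Splitting the integral at $2\sqrt{\ln(2m)/B}$ gives

$$
\int_0^1h\le2\sqrt{\ln(2m)/B}+\sqrt{\pi/B}\le4\eta .
$$

So the second part of $\Delta$ is at most $8\eta$. □

## B Omitted Proofs in Section 4

*Proof of Lemma 10.* For the lower bound, use the balanced parameters. Let $\chi(t)=\alpha\ln(1+t)-\ln(1+\alpha t)$. Uniformly in $\alpha\in[0,1]$ and $t\in[-1/2,1]$,

$$
\chi(t)=-\alpha\beta t^2/2+O(|t|^3)\ge-t^2/8-O(|t|^3).
$$

Subtract $\alpha\ln\mathbb E[Y\mid l]=0$ from $\ln\mathbb E[Y^\alpha\mid l]$. Lemma 4 and (12) give

$$
\ln\mathbb E[Y^\alpha\mid l]=\sum_{i=\bar l}^k\chi(1/i)+\sum_{i=l+1}^{k+1}\chi(-1/i)\ge-\frac1{8l}-\frac1{8\bar l}-O(l^{-2}+\bar l^{-2}).
$$

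Use $e^t\ge1+t$ and average over the phases. This gives $\rho_k(\alpha)\ge1-\frac{\ln k}{4k}-O(1/k)$, uniformly in $\alpha$.

For the upper bound, take $\alpha=1/2$ and put

$$
w_l=\frac{(k+1)\gamma_l}{(l-1)!},\qquad P_l=\frac{(k+1)c_l}{l!}=\prod_{i=l+1}^{k+1}\frac i{i-1/2}.
$$

By (7), $d_l:=w_l-w_{l+1}=lP_l^2/(2w_l)$. Hence $w_l^2-w_{l+1}^2=lP_l^2-d_l^2$. With $K=k+3/2$, the bounds (11) give

$$
K\Big(1-\frac1{2l+1}\Big)\le lP_l^2\le K\Big(1-\frac1{4l+1}\Big).
$$

It follows that $w_l^2\le K\bar l$, and therefore $d_l^2\ge K(1-1/l)/(4\bar l)$. Summing over $l$,

$$
w_1^2\le K\sum_{l=1}^k\Big(1-\frac1{4l+1}-\frac{1-1/l}{4\bar l}\Big)=K\Big(k-\frac{\ln k}2+O(1)\Big).
$$

Thus $\rho_k\le\rho_k(1/2)=w_1/(k+1)\le1-\frac{\ln k}{4k}+O(1/k)$. □
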